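# Partial Posteriors under Sliced Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summary statistics for approximate Bayesian computation can be learned by cutting the parameter space into slices and training classifiers on simulated samples. We find the large sample form of the posterior given such a summary when the training is perfect. The posterior probabilities of finitely many slices retain only the projection of the score on finitely many log-likelihood ratios. Under a rank condition, they are asymptotically sufficient only if the model is an exponential family on each slice. The principal support vector machine can retain much less, and on an explicit set of slices it retains only the slice label. When the number $h$ of slices grows with the sample size $n$, the machine has a phase transition in its cost $\lambda$. For $\lambda\le2$ it is asymptotically sufficient however slowly $h$ grows. For $\lambda>2$ it is so if and only if $\liminf h/n^{1/2}$ reaches an explicit constant.

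## 1. Introduction

This article answers two questions about summary statistics for approximate Bayesian computation (ABC). The first is how much of a large sample survives in the posterior probabilities of finitely many intervals. The second is which distribution ABC samples from when its summary is built by the principal support vector machine (PSVM), as proposed by Zhong and Ghosh (2016).

ABC compares simulated and observed data through a summary $S$ (Pritchard et al., 1999). At best it returns the partial posterior $\pi(\theta\mid S)$, which equals the full posterior exactly when
$$\theta\perp\!\!\!\perp X\mid S(X).\tag{1.1}$$
Zhong and Ghosh (2016) observed that (1.1) is the defining relation of sufficient dimension reduction (SDR), with the parameter as response and the whole sample as predictor. Using the PSVM of Li, Artemiou and Li (2011), they arrived at the following scheme.

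> **Algorithm 1** (ABC with a sliced summary)
> 1. Simulate parameters from the prior, and a sample of size $n$ for each.
> 2. Cut the parameter space into $h$ slices. For each cut, train a support vector machine to tell on which side the parameter lies.
> 3. Run ABC with the first $d$ principal components of the fitted functions as the summary.

They concluded from a simulation that the scheme finds an efficient summary by itself. They also asked whether PSVM breaks down when (1.1) holds only approximately. This is the usual situation: in a regular model the maximum likelihood estimator (MLE) satisfies (1.1) in the limit, but rarely for finite $n$.

Existing theory does not settle the matter. Partial posteriors have been studied by Clarke and Ghosh (1995), Li and Fearnhead (2018), Frazier et al. (2018) and Lawless et al. (2023), for summaries whose limit identifies the parameter. A summary built from a fixed number of slices converges instead to a step function of the parameter. Other work on learned summaries concerns posterior means and neural networks (Fearnhead and Prangle, 2012; Li and Tang, 2026), or posterior model probabilities, which are sufficient for the model label (Prangle et al., 2014).

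On the SDR side, Li, Artemiou and Li (2011) proved that PSVM is unbiased, meaning that its output is a function of any exactly sufficient predictor; see also Lee, Li and Chiaromonte (2013). Unbiasedness does not say how much is lost. For linear sliced inverse regression, the number of slices is known to matter little (Li, 1991; Zhu and Ng, 1995). The hinge loss is known to discard information about class probabilities (Lin, 2002; Bartlett and Tewari, 2007), and this effect is one ingredient below.

We determine the partial posterior of the population PSVM, both for fixed $h$ and for $h\to\infty$. The main tools are a central limit theorem in total variation for exponentially small posterior probabilities, total positivity of the matrix that PSVM diagonalizes, and a local monotone likelihood ratio between posteriors. The results show that PSVM can fail completely although (1.1) holds asymptotically with $d=1$. They also give the exact condition under which more slices repair it.

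Section 2 treats the slice probabilities. Section 3 treats PSVM, and Section 4 discusses the scope of the results. Proofs are in the appendices.

## 2. Asymptotic Properties of the Posterior Given Slice Probabilities

Let $\theta_0$ be drawn from a prior $\pi$ on $\Theta=[a,b]$. Given $\theta_0$, let $X=(X_1,\dots,X_n)$ be i.i.d. with density $f(x\mid\theta_0)$ on an open interval $\mathcal X$. The symbols $\mathrm{pr}$ and $E$ refer to this joint law, which is the law under which (1.1) is formulated. A subscript $\theta$ means conditioning on $\theta_0=\theta$.

Write $\ell_\theta=\log f(\cdot\mid\theta)$, $\dot\ell_\theta$ for the score, $I(\theta)$ for the Fisher information, $\hat\theta$ for the MLE, and $K(\theta,t)=E_\theta(\ell_\theta-\ell_t)$. The following assumptions are in force throughout.

**Assumption 1.** The prior density is continuous and positive on $\Theta$. The function $\ell_\theta(x)$ is three times continuously differentiable on $\mathcal X\times\Theta$. Its first three derivatives in $\theta$ are bounded in absolute value by some $H(x)\ge1$ with $\int H(x)^2\sup_\theta f(x\mid\theta)\,dx<\infty$.

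**Assumption 2.** $I>0$ on $\Theta$. For $\theta\neq t$, both $(\theta-t)\partial_\theta K(\theta,t)$ and $(t-\theta)\partial_tK(\theta,t)$ are positive.

Assumption 2 says that the divergence grows as the two parameters move apart. It holds in regular one-parameter exponential families and in the examples below.

**Definition 1** (Asymptotic sufficiency). With $\|\cdot\|$ the total variation distance, let
$$D_n(S)=E\|\pi(\cdot\mid X)-\pi(\cdot\mid S)\|\in[0,1].$$
The summary $S$ is *asymptotically sufficient* if $D_n(S)\to0$.

Let $q$ be the prior distribution function. The *cuts* are $s_j=q^{-1}(j/h)$, $1\le j<h$. The *slices* are the $h$ open intervals into which they divide $(a,b)$. Put
$$p_s=\pi([a,s]\mid X),\qquad \mathbf p=(p_{s_1},\dots,p_{s_{h-1}}).$$
The vector $\mathbf p$ is the minimal sufficient predictor of the slice label. Every unbiased SDR method for that label therefore returns a function of $\mathbf p$.

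**Definition 2** (Sliced information). For $\theta$ in a slice and a nonempty set $J$ of cuts, let
$$\zeta_s=\ell_\theta-\ell_s-K(\theta,s),\qquad s\in J,$$
with covariance matrix $\Sigma_J(\theta)$ under $\theta$. Let $\tilde\ell_{\theta,J}$ be the least squares projection of $\dot\ell_\theta$ on the span of the $\zeta_s$, and let $I_J(\theta)=E_\theta\tilde\ell_{\theta,J}^{\,2}$. We call $J$ *regular* on the slice if $\Sigma_J$ is nonsingular throughout it.

Since $E_\theta(\dot\ell_\theta\zeta_s)=\partial_\theta K(\theta,s)\ne0$, a single cut is always regular, and $0<I_J\le I$. The limits will be expressed through
$$\mathcal N_J=N\Big(\theta_0+\frac{1}{nI_J(\theta_0)}\sum_{i=1}^n\tilde\ell_{\theta_0,J}(X_i),\ \frac1{nI_J(\theta_0)}\Big).$$

**Theorem 1.** *Fix $h\ge2$, and suppose that the set $J$ of all cuts is regular on every slice.*

*(i) $E\|\pi(\cdot\mid\mathbf p)-\mathcal N_J\|\to0$.*

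*(ii) The vector $\mathbf p$ is asymptotically sufficient if and only if on each slice, with $\theta_1$ a fixed point of that slice, there are functions $\eta_s$ such that*
$$f(x\mid\theta)\propto f(x\mid\theta_1)\prod_{s\in J}\Big\{\frac{f(x\mid s)}{f(x\mid\theta_1)}\Big\}^{\eta_s(\theta)}.\tag{2.1}$$
*If (2.1) fails, then $\liminf D_n(S)>0$ for every sequence of functions $S$ of $\mathbf p$.*

*Proof.* See Appendix A. ∎

**Remark 1.** Part (ii) resembles the Darmois–Koopman–Pitman theorem, but for asymptotic sufficiency. The MLE alone is asymptotically sufficient in all our models. The $h-1$ slice probabilities are so only when each slice already has an exactly sufficient statistic of dimension $h-1$.

**Remark 2.** Apply Newton's interpolation formula to the divided difference $s\mapsto\ell[\theta,s]$, with nodes $J$, at the point $s=\theta$. This gives
$$I(\theta)-I_J(\theta)=V_J(\theta)\prod_{s\in J}(s-\theta)^2,$$
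where $V_J$ is the residual variance of the divided difference $\ell[\theta,\theta,J]$ after regression on the $\zeta_s$. For a single cut $s\to\theta$ we get
$$I_J/I=1-\tfrac14\gamma_\theta^2I(\theta)(s-\theta)^2+o\{(s-\theta)^2\},$$
where $\gamma_\theta$ is the statistical curvature of Efron (1975).

**Example 1.** In the Cauchy location model every $J$ is regular and (2.1) fails, so no fixed number of slices suffices. For one cut at distance $\delta$ from $\theta$, Appendix B gives
$$\frac{I_J}{I}=\frac{\rho(1-\rho)}{\sum_{k\ge1}\rho^k/k^2},\qquad\rho=\frac{\delta^2}{\delta^2+4}.$$
This efficiency is $0.76$ at $\delta=1$ and $0.43$ at $\delta=2$.

**Example 2.** For $N(\theta,\theta^2)$ with $a>0$, one cut $s$ has efficiency
$$\frac{I_J}{I}=1-\frac{(1-y)^2}{3(1+2y+3y^2)},\qquad y=\theta/s.$$
Any two cuts are fully efficient. See Appendix B.

## 3. Partial Posteriors via the Principal Support Vector Machine

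### 3.1. Algorithm: Population PSVM

We study the summary that Algorithm 1 aims at. The cost $\lambda>0$ is fixed, and $1\le d\le h-1$.

> **Algorithm 2** (Population PSVM)
> 1. For each cut $s$, let $\tilde Y_s=1$ if $\theta_0\le s$ and $\tilde Y_s=-1$ otherwise. Let $g_s$ minimize $\operatorname{var}g(X)+\lambda E\{1-\tilde Y_sg(X)\}_+$ over square integrable $g$.
> 2. Let $v_1,\dots,v_d$ be leading eigenvectors of the covariance matrix of $(g_{s_1},\dots,g_{s_{h-1}})$, scaled so that $h^{-1}\sum_jv_{kj}^2=1$.
> 3. Return $S=(S_1,\dots,S_d)$, where $S_k=h^{-1}\sum_jv_{kj}g_{s_j}$.

Up to centering and scaling, this is Algorithm 3 of Zhong and Ghosh (2016) with averages replaced by expectations and with a function space dense in $L^2$, such as that of their Gaussian kernel. Their quadratic program is the dual of the empirical form of Step 1, with the same $\lambda$. Their basis is orthonormal, up to a common factor, for the empirical covariance, so their principal components are those of Step 2.

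**Lemma 1.** *Let $[y]=\max\{-1,\min(1,y)\}$. For every $s\in\Theta$, the minimizer in Step 1 is unique up to an additive constant. It can be taken to be*
$$g_s=\big[m_s+\lambda(p_s-\tfrac12)\big],\tag{3.1}$$
*where $m_s$ is the root nearest zero of $m=E[m+\lambda(p_s-\frac12)]$. With this choice, $g_s$ is nondecreasing in $s$.*

*Proof.* See Appendix C. ∎

### 3.2. A Fixed Number of Slices

For large $n$, each slice probability is close to 0 or 1. What matters is whether (3.1) truncates it at that end.

**Definition 3** (Active cut). A cut $s$ is *active* for a slice if the slice lies on a side of $s$ with prior probability at most $1/2$, and
$$\lambda<4\max\{q(s),1-q(s)\}.$$

The active cuts of a slice all lie on one side of it, towards the prior median.

**Theorem 2.** *Fix $h$ and $d$, and suppose that $\lambda\ne4\max\{q(s),1-q(s)\}$ for every cut $s$. For each slice, let $J$ consist of its $d$ nearest active cuts, or of all of them if there are fewer than $d$. Assume that $J$ is empty or regular on the slice, which is automatic for $d=1$. Then*
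$$E\|\pi(\cdot\mid S)-\nu\|\to0,$$
*where, with $J$ taken for the slice containing $\theta_0$,*
$$\nu=\begin{cases}\mathcal N_J,&J\neq\emptyset,\\ \text{the prior restricted to that slice},&J=\emptyset.\end{cases}$$

*Proof.* See Appendix C. ∎

**Remark 3.** Each principal component mixes all the cuts. Nevertheless, each additional component recovers exactly one more log-likelihood ratio, until the active cuts run out. If $h$ is odd, the middle slice has no active cut for any $\lambda$. If $\lambda\ge4$, no slice has one, and $D_n(S)\to1$ for every $d$.

**Example 3.** Zhong and Ghosh (2016) cut at the quartiles. For $h=4$, the sets $J$ are as follows.

| Cost | Inner slices | Outer slices |
|---|---|---|
| $\lambda<2$ | the median | the adjacent quartile, and the median if $d\ge2$ |
| $2<\lambda<3$ | empty | the adjacent quartile |
| $\lambda>3$ | empty | empty |

The table does not depend on the model. In particular, the inconsistency for $\lambda>2$ occurs even for a normal mean.

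### 3.3. A Growing Number of Slices

Let $\Phi$ be the standard normal distribution function. Define
$$z(y)=\begin{cases}\Phi^{-1}(\frac12+2y/\lambda),&0\le y<\lambda/4,\\ \infty,&y\ge\lambda/4,\end{cases}\qquad w(\theta)=z\{q(\theta)\}+z\{1-q(\theta)\}.$$
Call $\theta$ *saturated* if $w(\theta)<\infty$, that is, if $\lambda>4\max\{q(\theta),1-q(\theta)\}$.

**Definition 4** (Windows and gaps). The *window* of a cut $s$ is the possibly unbounded interval
$$\Big[s-\frac{z\{1-q(s)\}}{\{nI(s)\}^{1/2}},\ s+\frac{z\{q(s)\}}{\{nI(s)\}^{1/2}}\Big].$$
The *gaps* are the connected components of the part of $\Theta$ covered by no window.

Write $\mathcal N(u)=N(u,1/\{nI(u)\})$. Let $\nu_n(u)=\mathcal N(u)$ if $u$ lies in a window, and let
$$\nu_n(u)=\frac1{\pi(G)}\int_G\mathcal N(t)\,\pi(t)\,dt$$
if $u$ lies in the gap $G$. The next theorem says that PSVM amounts to reporting the MLE, censored to a gap whenever it falls in one.

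The cost of censoring is measured by
$$B(l)=\int_0^l\Big\|N(y,1)-\frac1l\int_0^lN(t,1)\,dt\Big\|\,dy\quad(l>0),\qquad B(l)=0\quad(l\le0).$$

**Theorem 3.** *Let $h=h_n\to\infty$, and let $d=d_n$ be arbitrary.*

*(i) $E\|\pi(\cdot\mid S)-\nu_n(\hat\theta)\|\to0$.*

*(ii) Suppose $h/n^{1/2}\to r\in[0,\infty]$, and put $\Delta(\theta)=I(\theta)^{1/2}/\{r\pi(\theta)\}$. Then*
$$\lim_{n\to\infty}D_n(S)=\begin{cases}\min\{1,(\lambda/2-1)_+\},&r=0,\\[4pt] \displaystyle\int_\Theta\frac{B\{\Delta(\theta)-w(\theta)\}}{\Delta(\theta)}\,\pi(\theta)\,d\theta,&0<r<\infty,\\[8pt] 0,&r=\infty.\end{cases}$$

*(iii) The summary $S$ is asymptotically sufficient if and only if*
$$\liminf_{n\to\infty}\frac{h}{n^{1/2}}\ \ge\ r^*:=\sup_{\theta\in\Theta}\frac{I(\theta)^{1/2}}{\pi(\theta)\,w(\theta)}.$$
*Here $r^*=0$ for $\lambda\le2$, and $0<r^*<\infty$ for $\lambda>2$.*

*Proof.* See Appendix D. ∎

**Example 4.** For the Jeffreys prior and $\lambda>2$, Appendix B gives
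$$r^*=\frac{\int_\Theta I(\theta)^{1/2}d\theta}{2\,\Phi^{-1}(1/2+1/\lambda)}.$$
For $N(\theta,1)$ on $[0,1]$ with $\lambda=4$, the threshold is about $0.74\,n^{1/2}$ slices. Additional principal components cannot make up for a shortage of slices.

### 3.4. Sensitivity to the Tolerance

When $h$ is fixed, the information $I_J$ is carried by exponentially small variations of $S$. A tolerance that is not exponentially small erases it.

**Theorem 4.** *Fix $h$, $d$ and any $\lambda>0$. Let $\varepsilon_n\to0$ with $\log(1/\varepsilon_n)=o(n)$. Let $\hat S$ be any function of the sample such that $|\hat S(X)-S(X)|/\varepsilon_n\to0$ in probability. Consider the ABC posterior that accepts a simulated sample $X^*$ when $|\hat S(X^*)-\hat S(X)|\le\varepsilon_n$. Its distance from the prior restricted to the slice of $\theta_0$ tends to zero in probability.*

*Proof.* See Appendix E. ∎

## 4. Discussion

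In linear SDR, a few slices can identify a direction, and projection on that direction keeps all the variation within slices. A fully nonparametric method has no such constraint. When the predictor nearly determines the response, as a large sample determines $\theta$, the method learns an almost piecewise constant function. Theorems 1 and 2 describe what is left, and Theorem 3 gives the remedy: let $h$ grow, and either keep $\lambda\le2$ or take at least $r^*n^{1/2}$ slices.

The results concern a scalar parameter, and convergence is under the joint law of parameter and sample. They describe the population summary and, through Theorem 4, estimates whose error is small relative to the tolerance. A machine confined to a small function space, or trained on few simulations, can behave differently and may do better. Our results therefore do not contradict the experiment of Zhong and Ghosh (2016), but they show that efficiency is not a general property of the method's target.

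## Appendix A: Proof of Theorem 1

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. "With high probability" means with probability tending to one.

### A.1. Preliminaries

Let $L(t)=\sum_i\ell_t(X_i)$. Assumption 1 permits differentiation under the integral. Thus $\Sigma_J$, $\partial_\theta K$, $\partial_t^kK$ and $\partial_\theta\partial_t^kK$ are continuous for $k=1,2$. At $t=\theta$,
$$\partial_tK=0,\qquad\partial_t^2K=-\partial_\theta\partial_tK=I(\theta).$$
The inequality $\sup|\xi|\le|\xi(a)|+\int|\xi'|$ and a variance bound give, under $\theta$,
$$\sup_t|L^{(k)}(t)+n\,\partial_t^kK(\theta,t)|=O_p(n^{1/2}),\qquad k=1,2.\tag{A.1}$$
Hence, for interior $\theta$, the MLE is consistent and $\hat\theta-\theta=L'(\theta)/\{nI(\theta)\}+o_p(n^{-1/2})$.

Given a compact $\Theta'\subset(a,b)$ and $M>0$, call a sample *good* if $\hat\theta\in\Theta'$ and
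$$|L'(t)+n\,\partial_tK(\hat\theta,t)|\le Mn^{1/2}|t-\hat\theta|\qquad\text{for all }t\in\Theta.\tag{A.2}$$
In (A.1) with $k=2$ we may replace $\theta$ by $\hat\theta$ and integrate from $\hat\theta$ to $t$. This shows that $\liminf\mathrm{pr}(X\text{ is good})$ is arbitrarily close to one if $M$ is large and the interior of $\Theta'$ has nearly full prior mass.

The ratio $K(u,t)/(t-u)^2$ is bounded above and away from zero, and it tends to $I(u)/2$ uniformly as $t-u\to0$. Integrating (A.2) therefore gives, for large $n$ and uniformly over good samples,
$$c\,n^{1/2}e^{-Cn(t-\hat\theta)^2}\le\pi(t\mid X)\le C\,n^{1/2}e^{-cn(t-\hat\theta)^2}\qquad(t\in\Theta).\tag{A.3}$$
By dominated convergence, again uniformly over good samples,
$$\|\pi(\cdot\mid X)-\mathcal N(\hat\theta)\|\to0.\tag{A.4}$$

**Lemma 2.** *(a) If $\mu,\mu'$ are two joint laws of a parameter and a summary $S$, then $E_\mu\|\mu(\cdot\mid S)-\mu'(\cdot\mid S)\|\le2\|\mu-\mu'\|$.*

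*(b) Call random elements $S,T$ equivalent if each equals a function of the other with high probability. Then $E\|\pi(\cdot\mid S)-\pi(\cdot\mid T)\|\to0$.*

*Proof.* The left side in (a) is the distance from $\mu$ to the law with the $S$-marginal of $\mu$ and the conditionals of $\mu'$. That law is within $\|\mu-\mu'\|$ of $\mu'$.

For (b), on the event $T=\phi(S)$ we have
$$\|\pi(\cdot\mid S,T)-\pi(\cdot\mid S)\|\le\mathrm{pr}\{T\ne\phi(S)\mid S\}.$$
So the mean of the left side is at most $2\,\mathrm{pr}\{T\neq\phi(S)\}$. Now exchange $S$ and $T$. ∎

### A.2. Conditioning on small posterior probabilities

Fix a slice. For a cut $s$, let $A_s$ be whichever of $[a,s]$ and $[s,b]$ does not contain the slice, and let $\tau_s=\pi(A_s\mid X)$.

**Lemma 3.** *Let $J$ be regular on the slice. Let $J'$ be a possibly empty set of cuts such that $K(\theta,t)>K(\theta,s)$ for all $t\in J'$, $s\in J$ and $\theta$ in the slice. Put*
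$$T_s=\tau_s+\sum_{t\in J'}\beta_{st}\tau_t,\qquad s\in J,$$
*with nonrandom coefficients that are bounded in $n$. Conditionally on $\theta_0$ lying in the slice, the mean distance between the posterior given $T$ and $\mathcal N_J$ tends to zero.*

*Proof.* Let $R=(-n^{-1}\log T_s)_{s\in J}$, with $R=0$ if some $T_s\le0$. Let $\kappa(\theta)=(K(\theta,s))_{s\in J}$. In Steps 1 and 2 we fix $\theta_0=\theta$ and put $Z_n=n^{1/2}\{R-\kappa(\theta)\}$.

*Step 1: weak convergence.* Let $\xi(t)=L(t)-L(\theta)+nK(\theta,t)$, so that $\sup|\xi'|=O_p(n^{1/2})$. Since $L$ has Lipschitz constant $O_p(n)$,
$$\log\int_{A_s}e^{L(t)}\pi(t)\,dt=\max_{A_s}L+O_p(\log n).$$
On $A_s$, the function $K(\theta,\cdot)$ has its unique minimum at $s$. Hence the maximizer $t_n$ tends to $s$ in probability, and
$$0\le L(t_n)-L(s)\le\xi(t_n)-\xi(s)=o_p(n^{1/2}).$$
The same argument applies with $\Theta$ and $\theta$ in place of $A_s$ and $s$. Thus
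$$-\log\tau_s=L(\theta)-L(s)+o_p(n^{1/2}).\tag{A.5}$$
In particular $T_s/\tau_s\to1$ in probability, so $R$ and $T$ are equivalent. With $\zeta=(\zeta_s)_{s\in J}$,
$$Z_n=n^{-1/2}\sum_i\zeta(X_i)+o_p(1)\ \Rightarrow\ Z\sim N\{0,\Sigma_J(\theta)\}.\tag{A.6}$$

*Step 2: convergence in total variation.* We use a form of the superstructure method of Davydov, Lifshits and Smorodina (1998). By regularity, the derivatives $\partial_x\zeta_s$, $s\in J$, are linearly independent. So there are smooth functions $\psi_k$, $k\in J$, with compact support in $\mathcal X$ and
$$E_\theta(\psi_k\,\partial_x\zeta_s)=1(k=s),\qquad k,s\in J.$$
For $u\in\mathbb R^J$ with $|u|\le1$, perturb the sample to
$$X_i^u=X_i+n^{-1/2}\sum_ku_k\psi_k(X_i).$$
For large $n$, the density of $X_i^u$ is $f(\cdot\mid\theta)\{1+O(|u|n^{-1/2})\}$ uniformly. Subadditivity of the squared Hellinger distance then gives
$$\|\mathcal L(X^u)-\mathcal L(X)\|\le C|u|.\tag{A.7}$$

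The perturbation changes $L$ by at most $Cn^{1/2}$. Hence, in probability and uniformly in $u$:

- $-n^{-1}\log\tau_s(X^u)\to K(\theta,s)$ for every cut $s$;
- $\pi(\cdot\mid X^u)$ concentrates at $\theta$;
- its normalized restriction $\pi(\cdot\mid X^u,A_s)$ concentrates at $s$.

Differentiation gives
$$-n^{-1/2}\partial_{u_k}\log\tau_s(X^u)=\int\frac1n\sum_i\psi_k(X_i)\,\partial_x\ell_t(X_i^u)\,\{\pi(dt\mid X^u)-\pi(dt\mid X^u,A_s)\}.$$
The average converges to $E_\theta(\psi_k\partial_x\ell_t)$ uniformly in $(t,u)$. So the right side converges to $E_\theta(\psi_k\partial_x\zeta_s)$ uniformly in $u$, for every cut $s$. The ratios $\tau_t/\tau_s$ with $t\in J'$ and $s\in J$ tend to zero uniformly in $u$. The same limit therefore holds with $T_s$ in place of $\tau_s$.

Thus $F_n(u)=Z_n(X^u)-Z_n(X)$ vanishes at zero, and its Jacobian matrix tends to the identity uniformly on the unit ball, in probability.

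Let $U$ be independent of $X$, with a continuous density supported in $|u|\le\delta<1$. With high probability $F_n$ is injective, and the change of variables formula shows that $\|\mathcal L\{F_n(U)\mid X\}-\mathcal L(U)\|\to0$ in probability. Hence
$$\|\mathcal L\{Z_n(X^U)\}-\mathcal L\{Z_n(X)+U\}\|\to0.$$
By (A.6), the density of $Z_n(X)+U$ converges pointwise to that of $Z+U$, and hence in $L^1$. With (A.7), this gives
$$\limsup\|\mathcal L(Z_n)-\mathcal L(Z)\|\le C\delta+\|\mathcal L(Z+U)-\mathcal L(Z)\|.$$
Letting $\delta\to0$ shows that $Z_n\to Z$ in total variation.

*Step 3: the posterior.* Let $\mu$ be the law of $(\theta_0,R)$ given the slice. Choose a compact subinterval carrying a fraction $1-\epsilon$ of the prior mass of the slice. Under $\mu'$, let $\theta_0$ follow the prior restricted to this subinterval, and let
$$R=\kappa(\theta_0)+n^{-1/2}Z,\qquad Z\mid\theta_0\sim N\{0,\Sigma_J(\theta_0)\}.$$
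By Step 2 and dominated convergence, $\limsup\|\mu-\mu'\|\le\epsilon$.

On the subinterval, $\Sigma_J$ and its inverse are bounded, and $|\kappa(\theta)-\kappa(\theta_0)|\ge c|\theta-\theta_0|$ by Assumption 2. Fix $Z$ and an interior $\theta_0$. Under $\mu'$, an unnormalized posterior density of $y=n^{1/2}(\theta-\theta_0)$ is bounded by $C\exp(C|Z|^2-cy^2)$. It converges pointwise to a positive multiple of
$$\exp\{-\tfrac12(Z-y\dot\kappa)^T\Sigma_J^{-1}(Z-y\dot\kappa)\},$$
with $\dot\kappa$ and $\Sigma_J$ evaluated at $\theta_0$.

Now $\tilde\ell_{\theta_0,J}=\dot\kappa^T\Sigma_J^{-1}\zeta$ and $I_J=\dot\kappa^T\Sigma_J^{-1}\dot\kappa$. So under $\mu'$, the mean distance from the posterior to
$$N\big(\theta_0+I_J^{-1}\dot\kappa^T\Sigma_J^{-1}\{R-\kappa(\theta_0)\},\ (nI_J)^{-1}\big)$$
tends to zero. By Lemma 2(a), the corresponding mean distance under $\mu$ has upper limit at most $3\epsilon$, and $\epsilon$ is arbitrary. By (A.6), the center differs from that of $\mathcal N_J$ by $o_p(n^{-1/2})$. ∎

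### A.3. Completion of the proof

Let $Y$ be the label of the slice containing $\theta_0$. Rounding $\mathbf p$ recovers $Y$ with high probability, so $\mathbf p$ is equivalent to $(Y,(\tau_s)_{s\in J})$. Lemma 2(b) and Lemma 3 with $J'=\emptyset$ give (i).

If $I_J=I$ on all slices, then $\tilde\ell_{\theta,J}=\dot\ell_\theta$, and (i) and (A.4) give $D_n(\mathbf p)\to0$. Otherwise $I_J<I$ on an interval. Two normal laws with a given variance ratio other than one stay apart whatever their centers, so $\liminf D_n(\mathbf p)>0$.

If $S$ is a function of $\mathbf p$, Jensen's inequality gives $E\|\pi(\cdot\mid\mathbf p)-\pi(\cdot\mid S)\|\le D_n(S)$. Hence $D_n(\mathbf p)\le2D_n(S)$.

It remains to show that $I_J=I$ on a slice if and only if (2.1) holds there. Work in $L^2\{f(\cdot\mid\theta_1)\}$, modulo the constants and the differences $\ell_s-\ell_{s_1}$, $s\in J$. Let $y(\theta)$ be the class of $\ell_\theta-\ell_{s_1}$. This curve is continuously differentiable, and by regularity it does not vanish on the slice.

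The equality $I_J(\theta)=I(\theta)$ says that $\dot y(\theta)$ is a multiple of $y(\theta)$. This holds throughout the slice if and only if $y/|y|$ is constant, that is, if and only if every $y(\theta)$ is a multiple of $y(\theta_1)$. The last statement is (2.1). ∎

## Appendix B: Derivation of Examples

**Example 1.** Take $\theta=0$ and $s=\delta$. The variable $e^{i\phi}=(X_1-i)/(X_1+i)$ is uniform on the circle. With $\omega=\delta/(\delta+2i)$, we have $|\omega|^2=\rho$ and
$$\ell_s-\ell_\theta=\log\frac{1-\rho}{|e^{i\phi}-\omega|^2}=\log(1-\rho)+2\operatorname{Re}\sum_{k\ge1}\frac{\omega^ke^{-ik\phi}}k.$$
Hence $K=\log(1+\delta^2/4)$, which verifies Assumption 2. Also $(\partial_\theta K)^2=\rho(1-\rho)$, $\operatorname{var}\zeta_s=2\sum_k\rho^k/k^2$ and $I=1/2$, which give the formula.

For distinct $s$, the functions $\partial_x\ell_s$ have distinct poles, so they are linearly independent. This proves regularity and excludes (2.1).

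**Example 2.** Write $X_1=\theta(1+Z)$ with $Z$ standard normal. Then $K=y^2-y-\log y$ has derivative $(2y+1)(y-1)/y$, which verifies Assumption 2. Moreover,
$$\theta\dot\ell_\theta=Z^2-1+Z,\qquad\zeta_s=-(1-y)\{(1+y)(Z^2-1)/2+yZ\}.$$
Their squared correlation is $2(1+2y)^2/\{3(1+2y+3y^2)\}$, which equals the stated expression. Two distinct cuts span both $Z$ and $Z^2-1$.

**Example 4.** For the Jeffreys prior, $I^{1/2}/\pi$ is the constant $\int I^{1/2}$. Since $z$ is convex, $w$ has its minimum $2z(1/2)$ at the median.

## Appendix C: Proof of Theorem 2

*Proof of Lemma 1.* The variance is strictly convex modulo constants and the hinge term is convex, which gives uniqueness. Replacing $g$ by $[g]$ increases neither term. For $|g|\le1$, the objective equals
$$\lambda+\min_mE\{(g-m)^2-\lambda(2p_s-1)g\}.$$
For fixed $m$, the pointwise minimizer is $[m+\lambda(p_s-\frac12)]$. The resulting value is convex in $m$, with derivative $2\{m-E[m+\lambda(p_s-\frac12)]\}$.

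This derivative is continuous and nondecreasing in $m$, nonpositive at $-1$ and nonnegative at $1$. Its roots form a nonempty closed interval, and each root gives a minimizer. The derivative is nonincreasing in $s$, so both ends of that interval are nondecreasing in $s$. Hence so are $m_s$ and $g_s$. ∎

**Lemma 4.** *Let $t_n\to s\in(a,b)$, and write $y=q(s)$.*

*(a) If $\lambda>4\max(y,1-y)$, then $m_{t_n}\to m=2y-1$, and $m-\lambda/2<-1<1<m+\lambda/2$.*

*(b) If $\lambda<4\max(y,1-y)$ and $y\ne1/2$, then $m_{t_n}$ has a limit $m$, and*
$$m-\lambda/2<-1<m<m+\lambda/2<1\qquad(y<1/2),$$
$$-1<m-\lambda/2<m<1<m+\lambda/2\qquad(y>1/2).$$

*(c) If $y=1/2$ and $\lambda<2$, then $g_s=\lambda(p_s-1/2)$ for every $n$.*

*(d) For every $\lambda$, $\operatorname{cov}(g_s,g_t)\to\Gamma\{q(s),q(t)\}$ uniformly on $\Theta^2$, where*
$$\Gamma(y,y')=\alpha(y)\alpha(y')\{\min(y,y')-yy'\},\qquad\alpha(y)=\min\Big\{2,\frac{\lambda}{2\max(y,1-y)}\Big\}.$$

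*Proof.* By posterior consistency, $p_{t_n}\to1(\theta_0\le s)$ in probability. This also holds when $s$ is an endpoint. So every limit point $m\in[-1,1]$ of $m_{t_n}$ satisfies
$$y\min(\lambda/2,1-m)=(1-y)\min(\lambda/2,1+m).$$
For $y<1/2$ the solution is unique. It is $2y-1$ if $\lambda\ge4(1-y)$, and $-1+\lambda y/\{2(1-y)\}$ otherwise. The case $y>1/2$ is symmetric. For $y=1/2$, the solutions are the $m$ with $|m|\le(1-\lambda/2)_+$. This gives (a) and (b). In (c), zero is an exact root because $Ep_s=1/2$.

Every solution satisfies $[m+\lambda/2]-[m-\lambda/2]=\alpha(y)$. Hence
$$g_{t_n}-Eg_{t_n}\to\alpha(y)\{1(\theta_0\le s)-y\}\quad\text{in }L^2.$$
The convergent sequence $t_n$ was arbitrary and $\Gamma$ is continuous, so (d) follows. ∎

*Proof of Theorem 2.* We use the following result of Gantmacher and Krein (2002, Chapter II). Suppose a positive definite matrix has a tridiagonal inverse with negative entries next to the diagonal. Then it is oscillatory, so its eigenvalues are simple, and for every $k$ all $k\times k$ minors of the matrix of its $k$ leading eigenvectors are nonzero and of one sign.

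The matrix with entries $\min(i,j)/h-ij/h^2$ has a tridiagonal inverse, with $2h$ on the diagonal and $-h$ next to it. So the result applies to $(\Gamma(i/h,j/h))_{i,j}$. By Lemma 4(d) and a choice of signs, $v_1,\dots,v_d$ converge to its leading eigenvectors. In particular, the limit of $v_1$ has positive entries.

Fix a slice. Let $e_s=1$ if it lies to the left of $s$, and $e_s=0$ otherwise. Let $\sigma$ be the nonrandom vector obtained by putting $e_s$ for $p_s$ in the formula for $S$. For $\theta_0$ in the slice, $|p_s-e_s|=\tau_s$, so
$$|S-\sigma|\le C\max_s\tau_s\to0\quad\text{in probability}.\tag{C.1}$$
When we cross $s_j$ from left to right, the first coordinate of $\sigma$ falls by $h^{-1}v_{1j}\alpha(j/h)+o(1)$. The vectors $\sigma$ of different slices therefore stay apart, and $S$ determines the slice label $Y$ with high probability.

By Lemma 4(a)–(c), for large $n$ the function (3.1) of $p_s$ is affine on a fixed neighborhood of $e_s$. Its slope there is $\lambda$ if $s$ is active and zero otherwise. So with high probability,
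$$S_k-\sigma_k=\pm\frac\lambda h\sum_{j:\ s_j\text{ active}}v_{kj}\tau_{s_j},\qquad k=1,\dots,d.\tag{C.2}$$
If no cut is active, then $S=\sigma$ with high probability on this slice.

Otherwise, take the first $|J|$ equations of (C.2) and invert the square block belonging to $J$. The inverse is bounded because the limiting minor is nonzero. The result is a vector $T$ as in Lemma 3, with $J'$ the remaining active cuts. Those cuts lie beyond $J$ on the same side of the slice, so Assumption 2 gives the required inequality for $K$. Conversely, $T$ determines all of (C.2), because either $|J|=d$ or $J'$ is empty.

Thus $S$ is equivalent to $(Y,T)$, where $T$ is taken to be constant on slices with no active cut. Lemmas 2(b) and 3 finish the proof. ∎

## Appendix D: Proof of Theorem 3

Regard the covariance matrix of the $g_{s_j}$ as a step kernel on $[0,1]^2$, equal to zero on the last row and column of cells. By Lemma 4(d), it converges uniformly to $\Gamma$. Since $\Gamma>0$ on $(0,1)^2$, the Perron–Jentzsch theorem shows that its top eigenvalue is simple, with a continuous eigenfunction that is positive on $(0,1)$.

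With a suitable sign, the step function of $v_1$ converges to this eigenfunction in $L^2$, and then uniformly by the eigenvalue equation. So for each $\delta>0$ and all large $n$,
$$\max_j|v_{1j}|\le C,\qquad v_{1j}\ge c\quad\text{whenever }s_j\in[a+\delta,b-\delta].\tag{D.1}$$

From now on, $\Theta'$ also avoids the points where $q$ equals $1/2$, $\lambda/4$ or $1-\lambda/4$. Let $Q_n(u)$ be $n^{1/2}$ times the length of the part of $[a,u]$ covered by windows.

**Lemma 5.** *For fixed $\Theta'$ and $M$,*
$$\sup\big\{|Q_n(\hat\theta(x))-Q_n(\hat\theta(x'))|:\ x,x'\text{ good},\ S_1(x)=S_1(x')\big\}\to0.$$

*Proof.* Suppose not. Along a subsequence there are good samples $x,x'$ with $S_1(x)=S_1(x')$ whose MLEs satisfy
$$u_n\to u,\qquad u_n'\to u',\qquad Q_n(u_n')-Q_n(u_n)\ge\epsilon>0.$$
In particular $u_n'-u_n\ge\epsilon n^{-1/2}$. We show that $S_1(x)>S_1(x')$ along a further subsequence. Write $I=I(u)$ and $y=q(u)$.

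*Step 1: the posteriors are almost ordered.* We claim that
$$p_s(x)-p_s(x')\ge-e^{-cn}\qquad\text{for all }s,\tag{D.2}$$
and that, for any $\rho_n\to0$,
$$p_s(x)-p_s(x')\ge e^{-o(n)}\qquad\text{uniformly for }|s-u_n|\le\rho_n.\tag{D.3}$$
If $u'>u$, both claims follow from (A.3).

Suppose $u'=u$. Choose $V=[u-\delta,u+\delta]\subset\Theta$ so small that $-\partial_\theta\partial_tK\ge I/2$ on $V^2$ and $4M\delta\le\omega:=\epsilon I/4$. By (A.2), for $t\in V$ and large $n$,
$$L'(t;x')-L'(t;x)\ge\tfrac12nI(u_n'-u_n)-4M\delta n^{1/2}\ge\omega n^{1/2}.$$
Let $\varphi_1,\varphi_2$ be the posterior densities for $x,x'$ conditioned on $V$. By (A.3), their distribution functions $F_1,F_2$ are within $e^{-cn}$ of $p_s(x),p_s(x')$. For $t<t'$, the last display gives
$$\varphi_2(t)\varphi_1(t')\le e^{-\omega n^{1/2}(t'-t)}\varphi_1(t)\varphi_2(t').$$
Consequently
$$\begin{aligned}F_1(s)-F_2(s)&=\iint_{t\le s<t'}\{\varphi_1(t)\varphi_2(t')-\varphi_2(t)\varphi_1(t')\}\,dt\,dt'\\&\ge(1-e^{-\omega})F_1(s)\{1-F_2(s+n^{-1/2})\}.\end{aligned}$$
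The right side is nonnegative, which proves (D.2). For $s\to u$ it is at least $e^{-o(n)}$ by the lower bound in (A.3), which proves (D.3).

*Step 2: some cuts distinguish the samples.* We find an interval shrinking to $u$, of length at least $cn^{-1/2}$ and containing a cut, on which
$$g_s(x)-g_s(x')\ge e^{-o(n)}.\tag{D.4}$$

First let $u$ be unsaturated. Take $\rho_n=C/h+n^{-1/2}$, with $C/h$ larger than every slice length.

If $y<1/2$, use $[u_n,u_n+\rho_n]$. There $p_s(x)\ge1/2-o(1)$. By Lemma 4(b), there is no truncation from above and $g_s(x)\ge-1+c$. Hence
$$g_s(x)-g_s(x')\ge\min\big(c,\ \lambda\{p_s(x)-p_s(x')\}\big).$$
If $y>1/2$, use $[u_n-\rho_n,u_n]$. There $p_s(x)\le1/2+o(1)$, so $g_s(x)$ is untruncated, and there is no truncation from below. The same inequality follows. In both cases (D.3) gives (D.4).

Now let $u$ be saturated. Let $t_n$ be the smallest point with $Q_n(t_n)=Q_n(u_n)+\epsilon/2$. It lies in the window of some cut $s^*$, and
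$$t_n-u_n\ge\tfrac12\epsilon n^{-1/2},\qquad u_n'-t_n\ge\tfrac12\epsilon n^{-1/2}.$$
Every small fixed interval near $u$ contains a growing number of disjoint windows, each of length at least $cn^{-1/2}$. Hence $t_n\to u$.

Since $z$ is increasing and finite near $y$ and $1-y$, a window can contain $t_n$ only if its cut is within $O(n^{-1/2})$ of $t_n$. Along a further subsequence, therefore,
$$(nI)^{1/2}(s^*-t_n)\to\chi\in[-z(y),\,z(1-y)].$$
Put $\epsilon'=\epsilon I^{1/2}/4$. For $|s-s^*|\le\epsilon n^{-1/2}/4$, (A.4) gives
$$p_s(x)\ge\Phi(\chi+\epsilon')-o(1),\qquad p_s(x')\le\Phi(\chi-\epsilon')+o(1).$$
The function $t\mapsto[2y-1+\lambda\{\Phi(t)-\frac12\}]$ is nondecreasing, and it is strictly increasing between $-z(y)$ and $z(1-y)$. By Lemma 4(a), $g_s(x)-g_s(x')\ge c$ for these $s$. This proves (D.4).

*Step 3: summation.* An interval of length $l$ that contains a cut contains at least $\max(1,chl-1)\ge chl/2$ cuts. So (D.4) holds for at least $chn^{-1/2}$ cuts.

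Each $g_s$ is a nondecreasing $\lambda$-Lipschitz function of $p_s$. For cuts near $a$ or $b$, (A.3) gives $|p_s(x)-p_s(x')|\le e^{-cn}$. For all other cuts we use (D.1) and (D.2). Altogether,
$$S_1(x)-S_1(x')\ge cn^{-1/2}e^{-o(n)}-Ce^{-cn}>0$$
for large $n$, a contradiction. ∎

*Proof of (i).* By quantile coupling conditionally on $\theta_0$, there is a standard normal $Z$, independent of $\theta_0$, such that
$$\theta^\circ=\theta_0+Z\{nI(\theta_0)\}^{-1/2}\quad\text{satisfies}\quad\hat\theta-\theta^\circ=o_p(n^{-1/2}).$$
The density of $\theta^\circ$ converges to $\pi$ on $(a,b)$, so its law converges to the prior in total variation.

Any two gaps are separated by a window, and every window has length at least $cn^{-1/2}$. So there are at most $Cn^{1/2}$ gaps, and
$$\limsup\mathrm{pr}(\hat\theta\text{ is within }\epsilon n^{-1/2}\text{ of an endpoint of a gap})\le C\epsilon.\tag{D.5}$$
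Let $\Lambda$ be the index of the gap containing $\hat\theta$, with $\Lambda=0$ if there is none. By (D.5), $\theta^\circ$ has the same index with high probability.

Let $X'$ be a conditionally independent copy of $X$ given $S$, with MLE $\hat\theta'$ and index $\Lambda'$. By Lemma 5, $Q_n(\hat\theta)-Q_n(\hat\theta')\to0$ in probability. With (D.5), this has two consequences. First, $\Lambda=\Lambda'$ with high probability, so $\Lambda$ equals a function of $S$ with high probability. Second, $n^{1/2}(\hat\theta-\hat\theta')1(\Lambda=0)\to0$ in probability. Jensen's inequality and (A.4) then give
$$E\{\|\pi(\cdot\mid S)-\pi(\cdot\mid X)\|\,1(\Lambda=0)\}\le E\{\|\pi(\cdot\mid X')-\pi(\cdot\mid X)\|\,1(\Lambda=0)\}\to0.$$
This proves (i) on the event $\Lambda=0$.

Next take a good sample whose MLE lies in a gap between $s_j$ and $s_{j+1}$, at least $\epsilon n^{-1/2}$ from the ends of that gap. For large $n$, unbounded windows cover the unsaturated part of $\Theta'$, so $\hat\theta$ lies in its saturated part, which is compact. By (A.4) and Definition 4,
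$$p_{s_j}\le\frac12-\frac{2q(s_j)}\lambda-c,\qquad p_{s_{j+1}}\ge\frac12+\frac{2\{1-q(s_{j+1})\}}\lambda+c.$$
Lemma 4(a) gives $g_{s_j}=-1$ and $g_{s_{j+1}}=1$. By monotonicity in $s$, this determines all the $g_{s_i}$, and hence $S$.

It follows that $S$ is equivalent to $(\Lambda,\,S\,1(\Lambda=0))$. By Lemma 2(b), we may replace $\pi(\cdot\mid S)$ by $\pi(\cdot\mid\Lambda)$ on the event $\Lambda\ne0$.

The law of $(\theta_0,\Lambda)$ is obtained by drawing $X$, drawing a parameter from $\pi(\cdot\mid X)$, and recording the index of $\hat\theta$. Replace $\pi(\cdot\mid X)$ by $\mathcal N(\theta^\circ)$, then the index by that of $\theta^\circ$, and then the law of $\theta^\circ$ by the prior. Each replacement changes the joint law by $o(1)$. In the resulting law, the parameter given the gap $G$ has distribution $\pi(G)^{-1}\int_G\mathcal N(t)\pi(t)\,dt$. Lemma 2(a) completes the proof of (i).

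*Proof of (ii).* By (i), (A.4) and the coupling,
$$D_n(S)=\int_\Theta\|\mathcal N(u)-\nu_n(u)\|\,\pi(u)\,du+o(1).$$
By dominated convergence, it suffices to find, for almost every $\theta$, the limit of the prior average of the integrand over the slice containing $\theta$.

If $\lambda<4\max\{q(\theta),1-q(\theta)\}$, that slice is eventually covered by an unbounded window, and the average is zero.

If $\theta$ is saturated, measure lengths in units of $\{nI(\theta)\}^{-1/2}$. Near $\theta$, the spacing of the cuts tends to $\Delta(\theta)$ and the window length tends to $w(\theta)$. There are three cases.

- If $\Delta\le w$, gaps fill a vanishing fraction of the slice, and the average tends to zero. This includes $r=\infty$.
- If $w<\Delta<\infty$, the slice contains one gap, of length tending to $\Delta-w$. The average tends to $B(\Delta-w)/\Delta$.
- If $r=0$, one gap of diverging length fills almost the whole slice. Its law $\nu_n$ gives vanishing mass to intervals of bounded length, so the average tends to one.

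The saturated set is $\{1-\lambda/4<q<\lambda/4\}$, which has prior mass $\min\{1,(\lambda/2-1)_+\}$. This proves (ii).

*Proof of (iii).* We have $B(l)>0$ for $l>0$, and $w$ is continuous on the saturated set. So the limit in (ii) vanishes exactly when $r\ge r^*$. Apply this along the subsequences on which $h/n^{1/2}$ converges in $[0,\infty]$. Finally, $w\ge z(1/2)>0$, and saturated points exist exactly when $\lambda>2$. ∎

## Appendix E: Proof of Theorem 4

The bound (C.1) and the separation of the vectors $\sigma$ use only Lemma 4(d), so they hold for every $\lambda$. Write $\sigma_Y$ for the vector of the slice containing $\theta_0$. By (A.5), $\max_s\tau_s$ is exponentially small for each $\theta_0$ in a slice. Hence $|\hat S(X)-\sigma_Y|/\varepsilon_n\to0$ in probability.

Let $(\theta^*,X^*)$ be an independent copy of $(\theta_0,X)$, with slice label $Y^*$. The same statement holds for this copy. So the acceptance event and the event $Y^*=Y$ differ by an event whose conditional probability, given $(\theta_0,X)$, tends to zero in probability.

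The event $Y^*=Y$ has conditional probability $1/h$. The conditional laws of $\theta^*$ given the two events therefore merge in total variation, and the second of these is the prior restricted to the slice of $\theta_0$. ∎
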